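# Universal Compression of Constrained Envelope Classes: Tight Characterization via Randomized Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Jafarpour, Orlitsky, and Suresh approximated the worst-case redundancy of a Poisson-sampled envelope class by a sum of single-letter terms. Their argument requires each probability to be bounded separately. We show that a single-letter formula still holds when the symbols are coupled by $d$ additive constraints. All convex constraints of this form are allowed, as are non-convex ones such as a bound on the support size. The formula gives both the worst-case and the expected redundancy, for fixed as well as Poisson lengths, to within $9(d+3)\log(4nF)$, where $F$ is the sum of the envelope. This holds for every $n\ge2$, and the formula's error can indeed have order $d\log n$. The main tool is a probabilistic strengthening of the Shapley–Folkman lemma. As applications, we determine up to logarithmic additive terms the redundancy of several symmetric classes over any finite alphabet, and of integer distributions with a bounded moment.

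## 1 Introduction

A code for a discrete random variable can be identified with a distribution $Q$ that spends $\log(1/Q(x))$ nats on the outcome $x$. All logarithms here are natural. If the source is only known to lie in a class $\mathcal P$, the cost of this uncertainty is measured by the *expected* and *worst-case redundancies*

$$\bar R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}D(P\|Q),\qquad \hat R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\sup_x\log\frac{P(x)}{Q(x)}.$$

Write $\mathcal P^n$ for the class obtained by drawing $n$ independent samples from a member of $\mathcal P$. Write $\mathcal P^{\mathrm{poi}(n)}$ when the number of samples is instead Poisson with mean $n$.

For the class $\mathcal D_k$ of all distributions on $[k]=\{1,\dots,k\}$, both redundancies are $\frac{k-1}2\log n+O_k(1)$, and the constant terms are known [20]. Over an infinite alphabet both are infinite [13], so compression over large alphabets relies on prior knowledge of the source.

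The best understood form of such knowledge is an upper bound on each probability. Many natural assumptions, however, involve all the symbols at once. The source may have a bounded mean, use few symbols, or lie near a reference distribution. This paper determines the redundancy under assumptions of this kind.

## 2 Envelope Classes: Known Results

An *envelope* is a sequence $f_1,f_2,\dots\in[0,1]$, and $\mathcal E_f$ is the class of distributions with $p_i\le f_i$ for all $i$. Boucheron, Garivier, and Gassiat [8] introduced these classes and showed that their redundancy is finite exactly when

$$F=\sum_i f_i<\infty .$$

We assume throughout that $1\le F<\infty$.

Let $\log s(\Lambda)$ be the worst-case redundancy of the Poisson distributions with mean at most $\Lambda$, and let $l_f=\min\{l:\sum_{i\ge l}f_i<1\}$. The main theorem of Acharya, Jafarpour, Orlitsky, and Suresh [1] is

$$\sum_{i\ge l_f}\log s(nf_i)\;\le\;\hat R\big(\mathcal E_f^{\mathrm{poi}(n)}\big)\;\le\;\sum_{i\ge1}\log s(nf_i).\tag{1}$$

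The two sides differ by $O(l_f\log n)$. For $\mathcal D_k$ the left side is zero. Their passage to fixed lengths loses more, since it applies the lower bound at the smaller parameter $n-3\sqrt{n\hat R(\mathcal E_f^n)}$.

Ben-Hamou, Boucheron, and Gassiat [6] proved an analogue of (1) for expected redundancy. For fixed lengths, they found the order of growth for regularly varying envelopes. They also found the leading term for slowly varying ones, extending Bontemps [7]. Yang and Barron [21] coded the symbol counts independently with exponentially tilted distributions. Their code is nearly optimal in the worst case for $\mathcal D_k^n$, whose asymptotics appear in [17], and it gives upper bounds for envelopes.

Less is known when constraints couple the symbols. Drmota, Shamir, and Szpankowski [9] obtained precise asymptotics for constrained distributions on alphabets that are small compared with $n$. Falahatgar, Jafarpour, Orlitsky, Pichapati, and Suresh [10] studied sources that produce at most $b$ distinct symbols on average. Their bounds on expected redundancy differ by at least order $b\log(n/b)$.

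Even without constraints, expected redundancy is difficult when $k$ is comparable to $n$. Gerzon, Shomorony, and Weinberger [11] bounded a related capacity through the Poisson channel. Baniasadi, Favano, Barletta, and Dytso [3] gave finite-length bounds on $\bar R(\mathcal D_k^n)$ and left the regime $k=\Theta(n)$ for future work.

## 3 New Results and Techniques

Give each symbol a vector of $d\ge0$ nonnegative costs, $\phi_i:[0,f_i]\to[0,\infty)^d$, and fix a budget $b\in[0,\infty)^d$. These define the *constrained envelope class*

$$\mathcal P=\Big\{p\in\mathcal E_f:\ \sum_i\phi_i(p_i)\le b\Big\},\tag{2}$$

where vectors are compared coordinatewise.

For each redundancy $R\in\{\bar R,\hat R\}$ we define a single-letter quantity $U$. Theorem 5 shows that

$$U-9(d+3)\log(4nF)\;\le\;R(\mathcal P^n)\;\le\;U+3\log(4nF).$$

The upper bound holds for arbitrary costs. The lower bound holds for all convex costs and for the non-convex ones described in Section 6.1. This improves (1) in three ways.

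- **Coupled constraints.** The error depends only on their number. The costs need no smoothness or uniform bound, and they may vary with $n$.
- **Fixed lengths and expected redundancy.** Both are obtained with the same accuracy as Poisson-sampled worst-case redundancy.
- **Dependence on the envelope.** Since $F\le l_f$, already for $d=0$ the error falls from $O(l_f\log n)$ to $O(\log l_f+\log n)$.

Section 7 applies the theorem to symmetric classes and reduces the gap in [10] to $O(\log nk)$. Section 8 shows that a bounded $\beta$-th moment leads to redundancy $Cn^{1/(\beta+1)}+O(\log n)$ and identifies $C$. Section 9 shows that the error of the formula can have order $d\log n$. The numerical constants are not optimized, and for a fixed finite alphabet the expansions of [9, 20] are more precise.

The use of Poisson sampling follows [1], and the tilting in the dual form of our formula extends that of [21]. The new difficulty is the lower bound. The proof of (1) finds a large product class inside $\mathcal E_f$, and coupled constraints may leave no such product.

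We instead draw the probabilities independently, so that the constraints hold only on average. We then show that, with probability at least $(nF)^{-O(d+1)}$, changing a few groups of symbols makes them hold exactly. That *some* outcome can be repaired in this way is the Shapley–Folkman lemma [16], a standard tool for bounding duality gaps [2, 18]. Redundancy requires *many* repairable outcomes, which Lemma 1 supplies.

## 4 Preliminary Results

### 4.1 Two Expressions for Redundancy

Shtarkov [15] showed that $\hat R(\mathcal P)=\log S(\mathcal P)$, where $S(\mathcal P)=\sum_x\sup_{P\in\mathcal P}P(x)$. The redundancy–capacity theorem [12] states that $\bar R(\mathcal P)$ is the supremum of the mutual information $I(P;X)$ over finitely supported priors on $\mathcal P$.

The *type* of a sequence is its vector $m=(m_1,m_2,\dots)$ of symbol counts, and $|m|=\sum_i m_i$. Under either sampling model, replacing a sequence by its type preserves both expressions. Also, $S(\mathcal P^n)$ is nondecreasing in $n$. See [1, Sections 4 and 5].

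### 4.2 A Rounding Lemma

Let $A_1,\dots,A_K$ be independent random variables, each with finitely many values. Let $z_j$ map the values of $A_j$ to $\mathbb R^q$, where $K,q\ge1$.

For $J\subseteq[K]$, let $G_J$ be the set of outcomes $(a_j)_{j\notin J}$ for which there are random variables $A'_j$, $j\in J$, with values in the range of $A_j$, such that

$$\sum_{j\notin J}z_j(a_j)+\sum_{j\in J}\mathbb E z_j(A_j')=\sum_{j=1}^K\mathbb E z_j(A_j).\tag{3}$$

The Shapley–Folkman lemma says that $G_J$ is nonempty for some $J$ with $|J|\le q$.

**Lemma 1 (Rounding).** *Some $J$ with $|J|\le q$ satisfies $\Pr\big((A_j)_{j\notin J}\in G_J\big)\ge(2K)^{-6q}$.*

A related counting result, for central sections of a cube, is due to Bárány and Lovász [4]. Our proof selects a vertex with a random linear objective, as in [18]. The objective is built from the exponential race, also known as the Gumbel-max trick [14].

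*Proof.* If $K\le q$, take $J=[K]$. Assume $K\ge q+1$, and center so that $\mathbb Ez_j(A_j)=0$ for all $j$. There are at most $K^q$ sets of size $q$, so it suffices to show

$$\sum_{|J|=q}\Pr(G_J)\ge\tfrac12(32K^5)^{-q}.\tag{4}$$

The laws on the range of $A_j$ under which $z_j$ has mean zero form a polytope whose vertices have at most $q+1$ atoms. With the sets $G_J$ held fixed, the left side of (4) is affine in each law. Shrinking the ranges can only shrink the $G_J$. We may therefore assume that each $A_j$ has at most $K$ values.

Write $\pi_{ja}=\Pr(A_j=a)>0$ and $z_{ja}=z_j(a)$. Identify the span of all the $z_{ja}$ with $\mathbb R^{q'}$, where $q'\le q$.

*A random linear program.* Let $\xi_{ja}$ be independent exponential variables of mean one, and let $c_{ja}=\log(\xi_{ja}/\pi_{ja})$. Consider

$$\text{minimize }\sum_{j,a}c_{ja}x_{ja}\quad\text{subject to}\quad x\ge0,\qquad \sum_ax_{ja}=1\ \ (j\in[K]),\qquad\sum_{j,a}x_{ja}z_{ja}=0 .$$

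The program is bounded and $x=\pi$ is feasible. Its $K+q'$ equations are linearly independent. Indeed, if $y\cdot z_{ja}=t_j$ for all $j,a$, then averaging over $a$ gives $t_j=0$, and hence $y=0$.

The program therefore has an optimal basis of $K+q'$ columns. This means that its basic solution $x$ is feasible and that its dual solution $(t,y)$ satisfies

$$c_{ja}+y\cdot z_{ja}\ge t_j\quad\text{for all }j,a,\text{ with equality on the basis.}\tag{5}$$

Every $j$ has at least one basic column. So there is a set $J$ of size $q$ such that each $j\notin J$ has exactly one, say $(j,a_j)$. Then $x_{ja_j}=1$, and $\mathbf a=(a_j)_{j\notin J}$ belongs to $G_J$. Let $C$ be the set of remaining basic columns. It has $q+q'\le2q$ elements.

Let $\Omega$ be the event that, for all $j$,

$$\sum_a\xi_{ja}\le4K^2\qquad\text{and}\qquad\min_a\frac{\xi_{ja}}{\pi_{ja}}\ge\frac1{4K}.\tag{6}$$

The sum has mean at most $K$, and the minimum is exponential with mean one. Each condition thus fails with probability at most $1/(4K)$, and $\Pr(\Omega)\ge\frac12$.

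*The probability of one basis.* Fix a feasible basis $(J,C,\mathbf a)$, which fixes $x$, and condition on the $\xi_{ja}$ with $j\in J$. Each row $j\notin J$ of the basis matrix has a single nonzero entry. Hence the equalities in (5) indexed by $C$ form a nonsingular system in $y$ and $(t_j)_{j\in J}$, so the conditioning determines these quantities.

Suppose that (5) and (6) hold for all $j\in J$. Otherwise this basis cannot be optimal on $\Omega$.

For $j\notin J$, condition (5) says that $a_j$ attains the minimum of independent exponential variables with rates $\pi_{ja}e^{-y\cdot z_{ja}}$. By Jensen's inequality these rates sum to at least one. Writing $\pi(\mathbf a)=\prod_{j\notin J}\pi_{ja_j}$, the conditional probability of (5) is therefore at most

$$\pi(\mathbf a)\exp\Big(-\sum_{j\notin J}y\cdot z_{ja_j}\Big)=\pi(\mathbf a)\exp\Big(\sum_{j\in J}\sum_ax_{ja}\,y\cdot z_{ja}\Big),$$

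where the equality uses the feasibility of $x$.

For $j\in J$, averaging (5) with weights $\pi_{ja}$ gives $t_j\le\sum_a\pi_{ja}c_{ja}\le\log\sum_a\xi_{ja}$. Since (5) is tight wherever $x_{ja}>0$, (6) yields

$$\sum_ax_{ja}\,y\cdot z_{ja}=t_j-\sum_ax_{ja}c_{ja}\le\log(4K^2)+\log(4K).$$

Thus the probability that $\Omega$ holds and $(J,C,\mathbf a)$ is optimal is at most $(16K^3)^q\pi(\mathbf a)$.

*Summing over bases.* Given $J$, the set $C$ consists of at most $2q$ columns chosen from at most $qK$. This leaves at most $(eK/2)^{2q}\le(2K^2)^q$ choices. Some basis is always optimal, so $\frac12\le(32K^5)^q\sum_{|J|=q}\Pr(G_J)$, which is (4). ∎

## 5 The Poisson Model

From now on $n\ge2$. Let $\mathrm{poi}(\lambda,m)=e^{-\lambda}\lambda^m/m!$, and for vectors let $W_\lambda(m)=\prod_i\mathrm{poi}(\lambda_i,m_i)$.

Under Poisson sampling from $p$, the type has law $W_{np}$. With exactly $n'$ samples, a type $m$ with $|m|=n'$ has probability $W_{np}(m)/\mathrm{poi}(n,n')$. Stirling's formula gives

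$$\mathrm{poi}(r,r)\ge\frac1{e\sqrt n}\qquad\text{for integers }0\le r\le n.\tag{7}$$

### 5.1 Poisson and Fixed Lengths

The first lemma transfers lower bounds to fixed lengths without changing $n$.

**Lemma 2.** *For every class $\mathcal P$,*

$$S(\mathcal P^n)\ge\sum_{|m|\le n}\sup_{p\in\mathcal P}W_{np}(m)\qquad\text{and}\qquad\bar R(\mathcal P^n)\ge\bar R(\mathcal P^{\mathrm{poi}(n)}).$$

*Proof.* The sum equals $\sum_{n'\le n}\mathrm{poi}(n,n')S(\mathcal P^{n'})$, so the first claim follows from monotonicity.

For the second, fix a finite prior and let $I_r=I(p;X_1^r)$. The samples are conditionally i.i.d., so

$$I(p;X_{r+1}\mid X_1^r)=I(p;X_{r+1}\mid X_2^r)-I(X_1;X_{r+1}\mid X_2^r)\le I(p;X_r\mid X_1^{r-1}).$$

Thus $I_r$ is concave in $r$. A sample of independent length $N\sim\mathrm{poi}(n)$ therefore carries information $\mathbb EI_N\le I_n$. ∎

For upper bounds we compare binomial and Poisson counts one symbol at a time.

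**Lemma 3.** *Let $Y\sim\mathrm{Bin}(n,p)$, $\lambda=np$, and $L\ge1$. If a distribution $Q$ satisfies $Q(m)\ge p/L$ for $0\le m\le n$, then*

$$\mathbb E\log\frac{\mathrm{poi}(\lambda,Y)}{Q(Y)}\le D(\mathrm{poi}(\lambda)\|Q)+p\Big(\log(nL)+1+\frac1e\Big).$$

*Proof.* Assume $p>0$ and let $M\sim\mathrm{poi}(\lambda)$. Since $\mathbb EY=\mathbb EM$, the left side exceeds the divergence by

$$\big[\mathbb E\log M!-\mathbb E\log Y!\big]+\Big[\mathbb E\log\frac1{Q(Y)}-\mathbb E\log\frac1{Q(M)}\Big].$$

For the first bracket, replace the Bernoulli summands of $Y$ by $\mathrm{poi}(p)$ variables one at a time. For integers $v,j\ge0$,

$$\log(v+j)!\le\log v!+j\log(v+1)+\frac{j(j-1)}{2(v+1)},$$

with equality for $j\in\{0,1\}$. A replacement therefore adds at most $\frac{p^2}2\mathbb E\frac1{V+1}$, where $V$ is the sum of the other $n-1$ summands. Moreover,

$$\mathbb E\frac1{V+1}=\int_0^1\mathbb Et^V\,dt\le\int_0^1e^{-(n-1)p(1-t)}\,dt\le\frac1{(n-1)p}.$$

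The first bracket is thus at most $np/(2(n-1))\le p$.

Barbour and Hall [5] showed that the total variation distance between $Y$ and $M$ is at most $p(1-e^{-\lambda})\le p\min(1,\lambda)$. Since $\log(1/Q)\ge0$ and $Y\le n$, the second bracket is at most

$$p\min(1,\lambda)\log\frac{nL}\lambda\le p\Big(\log(nL)+\frac1e\Big).\qquad∎$$

### 5.2 Bounded Poisson Distributions

The Shtarkov sum of the Poisson distributions with mean at most $\Lambda$ satisfies [1, Section 6]

$$s(\Lambda)=\sum_m\max_{\lambda\le\Lambda}\mathrm{poi}(\lambda,m)\le\min\Big\{e^\Lambda,\ 2+\sqrt{2\Lambda/\pi}\Big\}.\tag{8}$$

Let $\hat Q_\Lambda(m)=\max_{\lambda\le\Lambda}\mathrm{poi}(\lambda,m)/s(\Lambda)$. To keep track of counts that fall below their mean, define

$$\kappa(m,\lambda)=\sup_{t\ge0}\big\{\lambda(1-e^{-t})-tm\big\}\ge0 .$$

**Lemma 4.**

1. *If $\lambda\le\Lambda$, then $\mathrm{poi}(\lambda,m)\le s(\Lambda)\hat Q_\Lambda(m)e^{-\kappa(m,\lambda)}$.*
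2. *For integers $0\le r\le n$, $\ \sum_{m\le r}\mathrm{poi}(\lambda,m)\ge e^{-\kappa(r,\lambda)}/(e\sqrt n)$.*
3. *For nonnegative random pairs with $\sum_i\mathbb EM_i\le r$ and $\sum_i\mathbb E\lambda_i=\lambda$, $\ \sum_i\mathbb E\kappa(M_i,\lambda_i)\ge\kappa(r,\lambda)$.*

*Proof.* If $m\ge\lambda$, then $\kappa=0$. If $m<\lambda$, then $\kappa=\lambda-m-m\log(\lambda/m)$, so $\mathrm{poi}(\lambda,m)=\mathrm{poi}(m,m)e^{-\kappa}$. This proves part 1.

Together with (7), it also proves part 2 for $r<\lambda$. For $r\ge\lambda$, the sum is at least $\sum_{m\le r}\mathrm{poi}(r,m)\ge\mathrm{poi}(r,r)$.

For part 3, use a common $t$ in all terms and then optimize it. ∎

## 6 The Redundancy of Constrained Envelope Classes

### 6.1 The Single-Letter Formula

A *letter* is a random pair $(\lambda,M)$, where $\lambda\ge0$ takes finitely many values and $M$ is a nonnegative integer. Its *value* is

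$$u(\lambda,M)=H(M)+\mathbb E\log\mathrm{poi}(\lambda,M),$$

which is concave in the law of the pair. The two redundancies use different letters.

- For expected redundancy, $M$ is $\mathrm{poi}(\lambda)$ given $\lambda$, so $u=I(\lambda;M)$.
- For worst-case redundancy, the pair has an arbitrary finitely supported law.

If $\lambda\le\Lambda$, then Lemma 4(1) and $H(M)\le\mathbb E\log(1/\hat Q_\Lambda(M))$ give

$$u(\lambda,M)\le\log s(\Lambda)-\mathbb E\kappa(M,\lambda)\le\Lambda.\tag{9}$$

A *scheme* assigns a letter to every symbol, subject to

$$\lambda_i\le nf_i,\qquad\sum_i\mathbb E\lambda_i=n,\qquad\sum_i\mathbb E\phi_i(\lambda_i/n)\le b,\tag{10}$$

and to the length constraint

$$\sum_i\mathbb EM_i\le n.\tag{11}$$

In the expected case (11) follows from (10). The single-letter formula is

$$U=\sup_{\text{schemes}}\ \sum_iu(\lambda_i,M_i),$$

written $\bar U$ or $\hat U$ according to the kind of letter. By (9), the sum is well defined and at most $nF$.

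Some assumption must link the averaged constraints to the exact ones. For instance, a cost can force every $p_i$ into $\{0,2/101\}$. No distribution meets this requirement, although (10) can hold.

Call the constraints *completable* if they have the following property. Whenever finitely valued $\lambda_i$ satisfy (10) and are constant for $i$ in a finite set $T\not\ni1$, some $p\in\mathcal P$ has $np_i=\lambda_i$ for all $i\in T$. Each of the following conditions suffices.

- **Convex costs.** Take $p_i=\mathbb E\lambda_i/n$ and apply Jensen's inequality. Examples include moments, probabilities of sets, and total variation, Hellinger, or KL divergence from a fixed positive distribution. A lower envelope $p_i\ge g_i$ is the single constraint $\sum_i(g_i-p_i)_+\le0$.
- **A free symbol.** Suppose $f_1=1$, $\phi_1\equiv0$, and $\phi_i(0)=0$ for all $i$, with the costs otherwise arbitrary. Put all mass outside $T$ on symbol 1.
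- **Support size.** Suppose $f_i=1$ on $[k]$, $\phi_i(p)=\mathbf 1\{p>0\}$, and $b$ is an integer. If some mass lies outside $T$, its expected cost is positive, so $T$ costs at most $b-1$. Put that mass on symbol 1.

**Theorem 5.** *Let $n\ge2$, and let $\mathcal P$ be a nonempty class (2) with $d$ completable constraints. For $(R,U)=(\bar R,\bar U)$ and for $(R,U)=(\hat R,\hat U)$,*

$$U-9(d+3)\log(4nF)\;\le\;R(\mathcal P^n)\;\le\;U+3\log(4nF).$$

*The same bounds hold for $\mathcal P^{\mathrm{poi}(n)}$ when (11) is omitted from the definition of $U$. The upper bounds do not require completability.*

### 6.2 Upper Bound

**Worst case.** Choose finitely many types $m$ with $|m|=n$, and for each a distribution $p^m\in\mathcal P$ giving it positive probability. Let $Z=\sum_mW_{np^m}(m)$. Draw $M=m$ with probability $W_{np^m}(m)/Z$, and set $\lambda=np^M$.

The pairs $(\lambda_i,M_i)$ form a scheme. By subadditivity of entropy,

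$$\log Z=H(M)+\mathbb E\log W_\lambda(M)\le\sum_iu(\lambda_i,M_i)\le\hat U.$$

The supremum of $Z$ is $\mathrm{poi}(n,n)S(\mathcal P^n)$, so (7) gives $\hat R(\mathcal P^n)\le\hat U+\log(e\sqrt n)$. Allowing types of every length proves the Poisson bound.

**Expected case.** Fix a finite prior on $\mathcal P$, and let $Y$ be the type of $n$ samples. The variables $\lambda_i=np_i$ define a scheme. Let $Q_i$ be the law of its Poisson count $M_i$, and put

$$w_i=\frac{f_i}{2F},\qquad\tilde Q_i=(1-w_i)Q_i+w_i\,\mathrm{Unif}\{0,\dots,n\}.$$

Using $\prod_i\tilde Q_i$ as a code for $Y$,

$$I(p;Y)\le\log\frac1{\mathrm{poi}(n,n)}+\sum_i\mathbb E\log\frac{\mathrm{poi}(np_i,Y_i)}{\tilde Q_i(Y_i)}.$$

Here the sum and expectation commute because the positive parts have a bounded sum. Indeed, the $i$-th term is at most $nf_i+2w_i$ when $Y_i=0$. Each of the at most $n$ other terms is bounded above by a constant depending on the prior.

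For $m\le n$ we have $\tilde Q_i(m)\ge p_i/(3nF)$, so Lemma 3 applies conditionally on $p$ with $L=3nF$. Since $w_i\le\frac12$, we also have $\mathbb ED(\mathrm{poi}(\lambda_i)\|\tilde Q_i)\le u(\lambda_i,M_i)+2w_i$. Using $\sum_ip_i=\sum_i2w_i=1$,

$$I(p;Y)\le\bar U+\log(e\sqrt n)+\log(3n^2F)+2+\frac1e\le\bar U+3\log(4nF).$$

Taking the supremum over priors gives the fixed-length bound. Lemma 2 then gives the Poisson bound.

### 6.3 Lower Bound

Fix a scheme with finite value $V=\sum_iu(\lambda_i,M_i)$, and take its letters to be independent. It suffices to prove the lower bound with $V$ in place of $U$.

**Blocks.** Set symbol 1 aside. Make each other symbol with $f_i>1/(2n)$ a block by itself. Scan the remaining symbols in order, closing a block as soon as its total envelope exceeds $1/(2n)$. Each block formed by the scan has total envelope at most $1/n$.

This produces $K<2nF$ finite blocks. Let $B_0$ consist of symbol 1 and the leftover symbols, whose total envelope is at most $1/(2n)$. We do not count $B_0$ as a block. By (8),

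$$\prod_{i\in B}s(nf_i)\le3\sqrt n\ \text{ for every block }B,\qquad\sum_{i\in B_0}\log s(nf_i)\le\log(3\sqrt n)+\tfrac12.\tag{12}$$

If $K=0$, then (9) and (12) make the claimed lower bound negative. So assume $K\ge1$.

**Scores.** For a block $B$, let $Q_B$ be the law of $M_B=(M_i)_{i\in B}$, and put

$$\tilde Q_B=\frac K{K+1}Q_B+\frac1{K+1}\prod_{i\in B}\hat Q_{nf_i}.$$

Define a finitely valued variable $A_B$ and a score $\sigma_B$ on its range by

$$\begin{aligned}
\text{expected case:}\quad&A_B=\lambda_B,&&\sigma_B(\lambda)=D(W_\lambda\|\tilde Q_B),\\
\text{worst case:}\quad&A_B=(\lambda_B,M_B),&&\sigma_B(\lambda,m)=\log\big(W_\lambda(m)/\tilde Q_B(m)\big).
\end{aligned}$$

In both cases,

$$\mathbb E\sigma_B(A_B)=\sum_{i\in B}u(\lambda_i,M_i)+D(Q_B\|\tilde Q_B)\ge\sum_{i\in B}u(\lambda_i,M_i).\tag{13}$$

Lemma 4(1) and (12) give the pointwise bound

$$\sigma_B\le\log\big(3\sqrt n(K+1)\big)-\sum_{i\in B}\kappa(m_i,\lambda_i).\tag{14}$$

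Here and in (16), the $\kappa$ terms are omitted in the expected case.

**Rounding.** Apply Lemma 1 to the $A_B$, with $q=d+3$ and

$$z_B=\Big(\sum_{i\in B}\lambda_i,\ \ \sum_{i\in B}\phi_i(\lambda_i/n),\ \ \sum_{i\in B}m_i,\ \ \sigma_B\Big).$$

In the expected case, replace $\sum_{i\in B} m_i$ by zero. We obtain a set $J$ of at most $q$ blocks and an event $G=G_J$ with

$$\Pr(G)\ge e^{-\Gamma},\qquad\Gamma=6q\log(2K).$$

Let $T$ be the union of the blocks outside $J$. Let $Q_T$ and $\tilde Q_T$ be the corresponding products of the $Q_B$ and of the $\tilde Q_B$. Since $(1+1/K)^K\le e$,

$$Q_T\le e\,\tilde Q_T.\tag{15}$$

Fix $a\in G$. Modify the scheme by using the constants $a$ on $T$, the variables $A'_B$ from (3) on the blocks of $J$, and the original letters on $B_0$. Denote the modified letters by $(\lambda_i',M_i')$.

By (3), the sums in (10) and (11) are unchanged. Completability therefore gives $p^a\in\mathcal P$ with $np^a_i=\lambda'_i$ on $T$. The last coordinate of (3) reads

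$$\sum_{B\notin J}\sigma_B(a_B)=\sum_B\mathbb E\sigma_B(A_B)-\sum_{B\in J}\mathbb E\sigma_B(A_B').$$

By (13), the first sum on the right is at least $V-\sum_{i\in B_0}u(\lambda_i,M_i)$. Bounding the terms from $B_0$ by (9) and (12), and those from $J$ by (14), we get

$$\sum_{B\notin J}\sigma_B(a_B)\ge V-\Delta+\sum_{i\notin T}\mathbb E\kappa(M_i',\lambda_i'),\tag{16}$$

where

$$\Delta=\tfrac12+\log(3\sqrt n)+q\log\big(3\sqrt n(K+1)\big).$$

**Expected case.** Draw $a$ from its law conditioned on $G$, and apply Poisson sampling to $p^a$. Let $Y_T$ be the counts on $T$ and let $Q^G$ be their law. By (15), $Q^G\le e^\Gamma Q_T\le e^{\Gamma+1}\tilde Q_T$. Hence, by (16),

$$I(p^a;Y_T)=\mathbb E\sum_{B\notin J}\sigma_B(a_B)-D(Q^G\|\tilde Q_T)\ge V-\Delta-\Gamma-1.$$

This is a lower bound on $\bar R(\mathcal P^{\mathrm{poi}(n)})$ and, by Lemma 2, on $\bar R(\mathcal P^n)$.

**Worst case.** For each count vector $m_T$ occurring in $G$, select one $a\in G$ with these counts. Put

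$$r=n-|m_T|,\qquad\lambda^*=n\sum_{i\notin T}p_i^a.$$

The modified letters satisfy (10) and (11). So $\sum_{i\notin T}\mathbb E\lambda_i'=\lambda^*$ and $0\le\sum_{i\notin T}\mathbb EM_i'\le r$. By Lemma 4(3), the last sum in (16) is at least $\kappa(r,\lambda^*)$.

Under $W_{np^a}$, the counts on $T$ thus equal $m_T$ with probability at least $\tilde Q_T(m_T)e^{V-\Delta+\kappa(r,\lambda^*)}$. The total count outside $T$ is an independent $\mathrm{poi}(\lambda^*)$ variable. By Lemma 4(2), the types that extend $m_T$ and have length at most $n$ have total probability at least

$$\tilde Q_T(m_T)\,\frac{e^{V-\Delta}}{e\sqrt n}.$$

Different vectors $m_T$ have disjoint sets of extensions. By (15), their total $\tilde Q_T$-probability is at least $e^{-\Gamma-1}$. Lemma 2 now gives

$$\hat R(\mathcal P^n)\ge V-\Delta-\Gamma-1-\log(e\sqrt n).$$

For Poisson sampling, discard the nonnegative $\kappa$ terms in (16) and sum over all extensions of $m_T$. This gives the lower bound $V-\Delta-\Gamma-1$ without using (11).

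**Constants.** Let $\ell=\log(4nF)$. We have $2K\le4nF$ and $3\sqrt n(K+1)\le(4nF)^{3/2}$. In every case the loss is therefore at most

$$7.5\,q\ell+\log n+3.6\le9q\ell,$$

because $q\ge3$ and $\ell\ge\max(2,\log n)$. This proves Theorem 5. ∎

### 6.4 The Dual Form

The connection with (1) is clearest after introducing prices. For $\mu\in\mathbb R$ and $\theta\in[0,\infty)^d$, let $\psi_i(\lambda)=\mu\lambda+\theta\cdot\phi_i(\lambda/n)$.

**Lemma 6.** *Suppose that $F>1$ and that some $p\in\mathcal P$ meets all $d$ budgets strictly. Then*

$$\bar U=\min_{\mu,\ \theta\ge0}\Big\{\mu n+\theta\cdot b+\sum_i\sup\big[I(\lambda;M)-\mathbb E\psi_i(\lambda)\big]\Big\},$$

*where the $i$-th supremum is over letters with $\lambda\le nf_i$, and*

$$\hat U=\min_{\mu,\ \theta\ge0,\ \gamma\ge0}\Big\{(\mu+\gamma)n+\theta\cdot b+\sum_i\log\sum_{m\ge0}\sup_{\lambda\le nf_i}\mathrm{poi}(\lambda,m)e^{-\psi_i(\lambda)-\gamma m}\Big\}.$$

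*Proof.* Regard $U$ as a function of the right sides $(n,b,n)$ of the three summed constraints. This function is concave, bounded above, and nondecreasing in its last two arguments.

It is also finite near $(n,b,n)$. To see this, start from $\lambda_i=np_i$, with $M_i=0$ in the worst case. With small probability, move one positive $\lambda_i$ to $0$, or move one $\lambda_i<nf_i$ to $nf_i$.

A supergradient $(\mu,\theta,\gamma)$ with $\theta,\gamma\ge0$ therefore exists. In the expected case (11) is redundant and we omit it together with $\gamma$. The supremum of the Lagrangian equals $U$ at these prices and is at least $U$ at all others.

This supremum separates over the symbols, since any finite set of letters in a scheme can be replaced by nearly optimal ones. In the worst case, optimizing $\lambda$ for each $m$ and then the law of $M$ gives the stated logarithm, by the Gibbs variational principle. ∎

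With all prices zero, the expression for $\hat U$ is the right side of (1).

## 7 Symmetric Classes over Finite Alphabets

Let the alphabet be $[k]$, with $f_i=1$ and a common cost $\phi$. By concavity, averaging the laws of the $k$ letters does not decrease a scheme's value. Hence

$$U=k\cdot\sup\Big\{u(\lambda,M):\ \lambda\le n,\ \ \mathbb E\lambda=\frac nk,\ \ \mathbb E\phi(\lambda/n)\le\frac bk,\ \ \mathbb EM\le\frac nk\Big\}.\tag{17}$$

**Corollary 7.** *Uniformly in $n$, $k$, and the budget, (17) gives both redundancies to within $O(\log nk)$ for each of the following classes, when nonempty:*

- *all of $\mathcal D_k$;*
- *the distributions supported on at most $b$ symbols, for an integer $b$;*
- *the distributions with entropy at least $h$.*

*It gives the expected redundancy, to the same accuracy, for the class $\mathcal K_b$ of distributions whose $n$ samples contain at most $b\ge1$ distinct symbols on average.*

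*Proof.* The first three classes are completable. For entropy, use the convex nonnegative cost $1+p\log p$ with budget $k-h$.

For $\mathcal K_b$ the cost is $\phi(p)=1-(1-p)^n$, and the upper bound of Theorem 5 applies directly. For the lower bound, let $\mathcal K'_b$ be the completable class obtained by making symbol 1 free. Let $v(b)$ be its value of $\bar U$. Then $\mathcal K'_{b-1}\subseteq\mathcal K_b$, and (17) is at most $v(b)$.

The function $v$ is concave and $v(0)\ge0$, so $v(b)-v(b-1)\le v(1)$. A source in $\mathcal K_1'$ produces at most two distinct symbols on average. Listing them with their counts describes the type in $O(\log nk)$ expected nats, so Theorem 5 gives $v(1)=O(\log nk)$. Applying Theorem 5 to $\mathcal K'_{b-1}$ finishes the proof. ∎

The class $\mathcal K_b$ is the one studied in [10]. For $\mathcal D_k$, the corollary includes the regime $k=\Theta(n)$ raised in [3].

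## 8 Moment Classes

Fix $\beta,c>0$, and let $\mathcal M$ be the class of distributions on $\{0,1,2,\dots\}$ with $\sum_ii^\beta p_i\le c$. The smallest envelope containing $\mathcal M$ has $f_0=1$ and $f_i=\min(1,ci^{-\beta})$. That envelope class has redundancy of order $n^{1/\beta}$ for $\beta>1$ and infinite redundancy for $\beta\le1$ [1, 8]. The redundancy of $\mathcal M$ itself is much smaller.

For $w>0$, let $\rho(w)=\sup\{u(\lambda,M)-w\mathbb E\lambda\}$, taken over all letters of the relevant kind. Thus

$$\bar\rho(w)=\sup\big\{I(\lambda;M)-w\mathbb E\lambda\big\},\qquad\hat\rho(w)=\log\sum_{m\ge0}\frac{m^me^{-m}}{m!\,(1+w)^m}.$$

Both functions are nonnegative, nonincreasing, and positive for small $w$. Using $I(\lambda;M)\le H(M)$ for the first and $\mathrm{poi}(m,m)\le1$ for the second,

$$\bar\rho(w)\le-\log(1-e^{-w})\le\log(1+1/w),\qquad\hat\rho(w)\le\log(1+1/w).\tag{18}$$

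Hence $I_\beta=\int_0^\infty\rho(x^\beta)\,dx$ is positive and finite in the cases below.

**Theorem 8.** *For expected redundancy with any $\beta>0$, and for worst-case redundancy with any $\beta>1$,*

$$R(\mathcal M^n)=(\beta+1)\Big(\frac{I_\beta}\beta\Big)^{\frac\beta{\beta+1}}(cn)^{\frac1{\beta+1}}+O_{\beta,c}(\log n).$$

For $\beta\le1$ the worst-case redundancy is infinite, since $S(\mathcal M)=\sum_if_i=\infty$.

*Proof.* The main term is the minimum of

$$g(\theta)=\theta cn+I_\beta\,\theta^{-1/\beta},$$

attained at a point $\theta_*=\Theta(n^{-\beta/(\beta+1)})$.

Let $k=\lceil n^a\rceil$, where $a$ is a sufficiently large constant depending on $\beta$. Let $\mathcal M_k$ be the subclass supported on $\{0,\dots,k\}$, with the envelope equal to one there. Theorem 5 applies to $\mathcal M_k$ with error $O(\log n)$.

**Upper bound.** Monotonicity gives $\sum_{i\ge1}\rho(\theta i^\beta)\le I_\beta\theta^{-1/\beta}$. Therefore any letters satisfy

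$$\sum_{i\ge1}u(\lambda_i,M_i)\le\theta_*\sum_{i\ge1}i^\beta\,\mathbb E\lambda_i+I_\beta\,\theta_*^{-1/\beta}.\tag{19}$$

Symbol 0 contributes at most $\log(3\sqrt n)$, so $U\le g(\theta_*)+\log(3\sqrt n)$. For $\beta>1$, Theorem 5 with the summable envelope above proves the upper bound.

For expected redundancy with arbitrary $\beta$, split each sample as $X=X'+X''$, where $X''=X\mathbf 1\{X>k\}$. The law of $X'$ lies in $\mathcal M_k$, so every finite prior has $I(p;X^n)\le\bar R(\mathcal M_k^n)+nH(X'')$.

Code $X''$ by assigning probability $1-1/n$ to $0$ and $1/(ni(i+1))$ to $i\ge1$. This gives

$$H(X'')\le\frac2n+c\sup_{x>k}\frac{\log(nx(x+1))}{x^\beta}=O(1/n).$$

Applying Theorem 5 to $\mathcal M_k$ completes the upper bound.

**Lower bound.** Define $\rho_n$ like $\rho$, but with $\lambda\le n$. Conditioning a letter on the indicator of $\{\lambda>n\}$ lowers its average value by at most the entropy of that indicator. Consequently,

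$$e^{\rho(w)}\le e^{\rho_n(w)}+e^{\rho(w/2)-wn/2}.$$

Since $\rho_n\ge0$, (18) gives

$$0\le\rho(w)-\rho_n(w)\le(1+2/w)e^{-wn/2}.\tag{20}$$

Let $i_0=\lceil(2c)^{1/\beta}\rceil$. Let $v$ be the supremum of $\sum_{i=i_0}^ku(\lambda_i,M_i)$ subject to $\lambda_i\le n$ and $\sum_{i=i_0}^k i^\beta\mathbb E\lambda_i\le cn$. The supergradient argument of Lemma 6 gives

$$v=\min_{\theta\ge0}g_n(\theta),\qquad g_n(\theta)=\theta cn+\sum_{i=i_0}^k\rho_n(\theta i^\beta).$$

On $[\theta_*/2,2\theta_*]$ we have $g-O(\log n)\le g_n\le g$. Indeed, by (20), replacing $\rho_n$ with $\rho$ changes the sum by $o(1)$. The resulting sum is at least $\int_{i_0}^k\rho(\theta x^\beta)\,dx$. By (18), the omitted integrals over $[0,i_0]$ and $[k,\infty)$ are $O(\log n)$ and $O(1)$, respectively.

At both endpoints of this interval, $g$ exceeds $g(\theta_*)$ by order $n^{1/(\beta+1)}$. For large $n$, the convex function $g_n$ therefore attains its minimum inside the interval. Hence $v\ge g(\theta_*)-O(\log n)$.

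Choose letters for $i_0\le i\le k$ with total value $V\ge v-1$. All sums below are over this range. We have $\sum\mathbb E\lambda_i\le cn/i_0^\beta\le n/2$. Give symbol 0 the constant $\lambda_0=n-\sum\mathbb E\lambda_i\ge n/2$, and give the unused symbols the letter $(0,0)$. In the expected case this is a scheme of value $V$, and Theorem 5 finishes the proof.

In the worst case we must also meet (11). Let $E=\sum\mathbb E(M_i-\lambda_i)$. The definition of $u$ gives

$$u(e^t\lambda,M)=u(\lambda,M)+t\,\mathbb EM-(e^t-1)\mathbb E\lambda .$$

Applying (19) to the letters $(e^t\lambda_i,M_i)$, we obtain for $0<t\le1$

$$V+tE-t^2n\le g(\theta_*)+2t\,\theta_*cn.$$

Because $\beta>1$, we have $\theta_*cn=O(\sqrt n)$. Taking $t=\sqrt{(\log n)/n}$ yields $E_+=O(\sqrt{n\log n})$.

Set $M_0=\lfloor\lambda_0-E_+\rfloor$, which is nonnegative for large $n$. Then (11) holds. By (7) and the inequality $\kappa(m,\lambda)\le(\lambda-m)^2/\lambda$,

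$$u(\lambda_0,M_0)\ge-\log(e\sqrt n)-\frac{(E_++1)^2}{\lambda_0}=-O(\log n).$$

This scheme for $\mathcal M_k$ has value at least $g(\theta_*)-O(\log n)$, and Theorem 5 again finishes the proof. ∎

## 9 A Note on the Error Term

The formula enforces each constraint only on average, so it can count one extra parameter per constraint. The following example shows that this does happen.

**Lemma 9.** *For $1\le d\le n$, there is a class with $F=2$ and $d$ linear constraints such that, for both redundancies,*

$$U-R(\mathcal P^n)\ge\frac d2\log\frac nd-O(d).$$

*Proof.* Take $2d$ symbols with $f_i=1/d$, and require $p_{2j-1}+p_{2j}\le1/d$ for $j\in[d]$. Every pair then has probability exactly $1/d$.

Let $N_j$ be the number of samples in pair $j$. The binary Shtarkov sum satisfies $S(\mathcal D_2^r)\le2\sqrt{r+1}$ [19]. By the arithmetic–geometric mean inequality,

$$S(\mathcal P^n)=\mathbb E\prod_jS(\mathcal D_2^{N_j})\le\big(2\sqrt{n/d+1}\big)^d.$$

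Both redundancies are thus at most $\frac d2\log\frac nd+O(d)$.

Now put $\Lambda=n/d$. Let each $\lambda_i$ be uniform on $\lfloor\sqrt\Lambda\rfloor+1$ equally spaced points from $0$ to $\Lambda$, with $M_i$ conditionally Poisson. These letters form a scheme.

The spacing is at least the conditional standard deviation of $M_i$. Rounding $M_i$ to the grid therefore recovers the index of $\lambda_i$ up to an integer error with bounded second moment, so $H(\lambda_i\mid M_i)=O(1)$. It follows that

$$\bar U\ge2d\Big(\frac12\log\Lambda-O(1)\Big).$$

Truncating the $M_i$ at a level tending to infinity gives the same bound for $\hat U$. ∎

For $d\le n^{1-\varepsilon}$ with $\varepsilon>0$ fixed, the order $d\log n$ in Theorem 5 is therefore the best possible for this formula. We do not know whether the $\log F$ term can be removed for convex costs.
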